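# A Generalized BIC for Normal Linear Models with Known Variance, Valid Uniformly in the Design and the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berger, Ghosh and Mukhopadhyay (2003) found a prior-free approximation, GBIC, to the log Bayes factor for $p$ groups of a fixed size $r$, and asked for a version in which $p$ and $r$ both grow. We give one for every normal linear model with known variance, when the prior is a scale mixture of normals with a positive continuous mixing density. On the event that the estimated prior scale lies in a fixed compact subset of $(0,\infty)$, its error is bounded in probability, uniformly in the design, the dimension, the sample size and the true mean. The penalty has to depend on the data: its coefficient, which is $1/2$ in GBIC, can be any number in $(1/4,1/2]$. The proof shows that sampling noise removes the degeneracies that would invalidate Laplace's method. The same idea covers binomial and Poisson groups of unequal and unbounded sizes, with bounded parameters and a compact range of prior scales.

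## 1 Introduction

Stone (1979) showed that BIC can be inconsistent in a one-way layout with $p$ groups of size $r$ when $p\to\infty$. Berger, Ghosh and Mukhopadhyay (2003), henceforth BGM, traced the failure to the inaccuracy of BIC as an approximation to a Bayes factor. They wrote the prior as a scale mixture of normals and applied Laplace's method to the scale alone. For fixed $r$ this gave GBIC, which does not involve the prior and has bounded error when the estimated scale stays away from zero and infinity. They closed by asking whether GBIC can be extended to growing $p$ and $r$.

We consider the question for the general model
$$y\sim N_n(\mu,I),\qquad M_1:\mu=0,\qquad M_2:\mu=X\beta,\quad \beta\in\mathbb R^p .$$
Here $X$ is any nonzero $n\times p$ matrix, and $p>n$ is allowed. Under $M_2$, $\beta\mid\theta\sim N_p(0,\theta I)$, and $s=\log\theta$ has density $h$. As in Stone's example, probabilities are computed under a fixed true mean $\mu$, which need not belong to either model. A prior covariance $\theta\Sigma$ can be absorbed into $X$. Thus unbalanced layouts, $g$-priors, ridge regression and Gaussian process regression with one scale parameter are all included.

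The closest earlier work is Chakrabarti and Ghosh (2006). They derived a GBIC for $p$ groups of equal size $r$ from an exponential family, with both tending to infinity under additional restrictions. Kass and Wasserman (1995), Pauler (1998) and Bayarri et al. (2019) modify the sample size in BIC. Expansions of the $p$-dimensional integral itself, most recently by Katsevich and Katsevich (2026), need $p$ to be small relative to $n$. Laplace's method in the log scale has long been used in practice (MacKay, 1992). What is new here is its validity without conditions on the design or the mean.

With equal group sizes the likelihood for $\theta$ is unimodal. With unequal sizes its expectation can have several maxima, a degenerate maximum, or a nearly flat stretch. The usual justifications of Laplace's method exclude these cases by assumption (Kass, Tierney and Kadane, 1990; Kleijn and van der Vaart, 2012). We show that the observed likelihood has a regular peak even when its expectation does not.

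Section 2 defines the new criterion, and Section 3 gives its accuracy. Section 4 determines how large the penalty can be and finds a threshold for consistency in unbalanced layouts. Section 5 treats independent groups that need not be normal. Section 6 is a discussion, and the longer proofs are in Section 7.

## 2 The Laplace Approximation in the Scale and GBIC

Let $\lambda_j$ be the nonzero eigenvalues of $XX'$. Let $z_j$ and $m_j$ be the coordinates of $y$ and $\mu$ along corresponding orthonormal eigenvectors, so that the $z_j\sim N(m_j,1)$ are independent. Put
$$w_j(s)=\frac{\lambda_je^s}{1+\lambda_je^s},\qquad v_j=w_j(1-w_j)=w_j' .$$
Integrating out $\beta$ gives
$$BF_{21}=\int e^{\ell(s)}h(s)\,ds,\qquad \ell(s)=\frac12\sum_j\{z_j^2w_j(s)+\log(1-w_j(s))\}. \tag{1}$$
When $\ell$ attains its supremum, let $\hat s$ be a maximizer, and put $\hat\theta=e^{\hat s}$ and $H=-\ell''(\hat s)$. Define
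$$\Delta GBIC^*=\ell(\hat s)-\tfrac12\log(1+H). \tag{2}$$
With $W=\hat\theta XX'(I+\hat\theta XX')^{-1}$, the two ingredients are
$$\ell(\hat s)=\tfrac12y'Wy+\tfrac12\log\det(I-W),\qquad H=y'W^2(I-W)y-\tfrac12\operatorname{tr}W^2 .$$

In Stone's balanced layout, write $c_p=p^{-1}\sum\bar y_i^2$. If $rc_p>1$, then $\hat\theta=c_p-1/r$ and
$$\Delta GBIC^*=\frac p2\{rc_p-1-\log(rc_p)\}-\frac12\log\Big\{1+\frac p2\Big(1-\frac1{rc_p}\Big)^2\Big\}.$$
For $\hat\theta$ in a compact subset of $(0,\infty)$, this is BGM's GBIC up to a bounded term. Under the same condition, if $p$ is fixed and the eigenvalues of $X'X$ are of order $n$, then (2) is BIC up to a bounded term.

The size of the problem is measured by the effective dimension
$$D=\sum_j\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^2 .$$
In a one-way layout the $\lambda_j$ are the group sizes, and $p/4\le D\le p$.

## 3 Approximations to Bayes Factors for Arbitrary $p$ and $r$

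Stochastic orders are uniform in the following sense. We say that $R=O_P(1)$ on an event $E$ if, for each $\eta>0$, there is a $K$ such that
$$P(E,\ |R|>K)\le\eta\quad\text{for all } n,\ p,\ X \text{ and } \mu .$$
We say that $R=o_P(1)$ on $E$ as $D\to\infty$ if, for each $\eta>0$, $P(E,|R|>\eta)\le\eta$ for all $\mu$ and all designs with $D$ large enough.

**Theorem 3.1** *Fix $B>1$ and a positive continuous density $h$. On the event $1/B\le\hat\theta\le B$,*
$$\log BF_{21}=\Delta GBIC^*+O_P(1). \tag{3}$$
*On the same event, as $D\to\infty$,*
$$\log BF_{21}=\Delta GBIC^*+\log\{\sqrt{2\pi}\,h(\hat s)\}+o_P(1), \tag{4}$$
*and the posterior distribution of $\sqrt H(s-\hat s)$ is within $o_P(1)$ of $N(0,1)$ in total variation.*

The event can be checked from the data. Some such restriction is needed for a prior-free statement, because priors can differ arbitrarily near $\theta=0$ and $\theta=\infty$.

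For a specified prior the restriction can be almost removed. The multivariate Cauchy prior of Zellner and Siow (1980), in the form used by BGM, has
$$h(s)=(2\pi)^{-1/2}\exp(-s/2-e^{-s}/2).$$
Denote its Bayes factor by $BF^c_{21}$. Let $\hat s_c$ maximize $F_c(s)=\ell(s)-e^{-s}/2$, put $H_c=-F_c''(\hat s_c)$, and set
$$\log BF^*_{21}=F_c(\hat s_c)-\tfrac12\hat s_c-\tfrac12\log H_c .$$

**Theorem 3.2** *There are absolute constants $c,C>0$ such that, for every design with $D\ge1$ and every $\mu$,*
$$P\big(\hat s_c\le D^{c},\ \ |\log BF^c_{21}-\log BF^*_{21}|>CD^{-c}\big)\le CD^{-c}.$$

**Corollary 3.3** *Consider one-way layouts with arbitrary group sizes $r_i\ge1$ and group means $\beta_i$, where $\sum\beta_i^2$ grows at most polynomially in $p$. Then $BF^*_{21}/BF^c_{21}\to1$ in probability as $p\to\infty$.*

**Proof.** At $\theta=e^{\hat s_c}$ we have $\sum z_i^2v_i+1/\theta=\sum w_i$. Here $z_i^2=r_i\bar y_i^2$, $v_i\le1/(r_i\theta)$ and $w_i\ge\theta/(1+\theta)$. Hence $\theta^2/(1+\theta)\le c_p+1/p$, so $\theta\le c_p+2$. Since $Ec_p\le1+p^{-1}\sum\beta_i^2$ and $D\ge p/4$, we get $P(\hat s_c>D^c)\to0$. Now apply Theorem 3.2. □

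The corollary includes the null model. There, for balanced layouts with fixed $r$, BGM showed only that the ratio of the logarithms of the exact and approximate Bayes factors tends to one.

## 4 The Penalty and Consistency in Unbalanced Designs

GBIC subtracts $\frac12\log p$ from $\ell(\hat s)$, so one might expect $\frac12\log D$ in general. This is only the upper end of a range.

**Theorem 4.1** *(a) For fixed $B>1$, on the event $1/B\le\hat\theta\le B$,*
$$\tfrac14\log(1+D)-O_P(1)\le\tfrac12\log(1+H)\le\tfrac12\log(1+D)+O_P(1).$$
*(b) For every $\kappa\in(1/4,1/2]$ there is a sequence of designs and means for which $D\to\infty$, $\hat\theta$ converges in probability to a point of $(0,\infty)$, and*
$$\log BF_{21}=\ell(\hat s)-\kappa\log D+O_P(1)$$
*for every positive continuous $h$.*

Two group sizes already suffice to change the coefficient.

**Theorem 4.2** *Take $135N$ groups of size 11 and $121N$ groups of size 1, let $h$ be positive and continuous, and let $N\to\infty$. If all group means equal $1/2$, then*
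$$\log BF_{21}=\ell(\hat s)-\tfrac12\log p+O_P(1).$$
*If the large groups have mean 0 and the small groups have mean 2, then*
$$\log BF_{21}=\ell(\hat s)-\tfrac13\log p+O_P(1).$$
*Hence (3) fails if the penalty in (2) is replaced by any function of the design alone.*

**Proof.** In the first case $dE\ell/ds=\frac12(1/(4\theta)-1)\sum w_j^2$. In the second case
$$\frac{dE\ell}{d\theta}=\frac{121N}2\Big\{\frac{4-\theta}{(1+\theta)^2}-\frac{135\,\theta}{(1+11\theta)^2}\Big\}=\frac{242N(1-4\theta)^3}{(1+\theta)^2(1+11\theta)^2}.$$
In both cases $\ell-E\ell$ is a combination of two centered sums of squares, with bounded coefficients. It is therefore $O_P(\sqrt N)$ uniformly in $\theta$, and $\hat\theta\to1/4$ in probability.

In the first case $H$ is of exact order $N$. In the second, the score equation shows that $\sqrt N(1-4\hat\theta)^3$ has a nondegenerate normal limit. Also, for a constant $a>0$,
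$$H=\{a+o_P(1)\}N(1-4\hat\theta)^2+O_P(\sqrt N).$$
Thus $\log H=\frac23\log N+O_P(1)$. Apply (3). □

Unequal growing group sizes also affect consistency. For equal fixed sizes, BGM proved that $BF^c_{21}$ is consistent whenever $\liminf p^{-1}\sum\beta_i^2>0$.

**Theorem 4.3** *Consider one-way layouts with $1\le r_i\le R$, where $R$ may depend on $p$ and $p\to\infty$. The following limits hold in probability.*

*(a) Under $M_1$, $BF^c_{21}\to0$.*

*(b) If $R=o(p^{1/4})$ and $\liminf p^{-1}\sum\beta_i^2>0$, then $BF^c_{21}\to\infty$.*

*(c) Suppose $R/p^{1/4}\to\infty$, half of the groups have size $R$ and mean 0, and the others have size 1 and mean 1. Then $BF^c_{21}\to0$.*

## 5 Independent Groups with Other Likelihoods

Let $\Theta\subset\mathbb R^k$ be a compact box with nonempty interior, and let $L(\theta)=\sum_{i=1}^pL_i(\theta;y_i)$ with independent $y_i$. In a hierarchical model, $L_i$ is the log likelihood of group $i$ after its own parameters have been integrated out. The $y_i$ need not be identically distributed or follow the model.

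Let $\|L_i\|$ be the largest supremum norm on $\Theta$ of the partial derivatives of $L_i$ of orders $1$ to $k+4$, which are assumed continuous. Let $\hat\theta$ maximize $L$ on $\Theta$, and put $H=-\nabla^2L(\hat\theta)$.

**Theorem 5.1** *Suppose the prior density $\pi$ on $\Theta$ lies between $1/B$ and $B$, and that*
$$E\|L_i\|^3\le B,\qquad \operatorname{Var}\{L(\theta)-L(\theta')\}\ge p\,|\theta-\theta'|^2/B \tag{5}$$
*for all $i$, $\theta$ and $\theta'$. On the event that $\hat\theta$ is at distance at least $1/B$ from the boundary of $\Theta$,*
$$\log\int_\Theta e^{L(\theta)}\pi(\theta)\,d\theta=L(\hat\theta)-\tfrac12\log\det(H+\sqrt p\,I)+O_P(1), \tag{6}$$
*with constants depending only on $\Theta$ and $B$.*

No assumption is made about the set of maximizers of $EL$ or its Hessian there. The variance condition in (5) can fail when nearly all groups are large, but the next result does not need it.

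**Corollary 5.2** *Let the $y_i$ be binomial with $r_i\ge2$ trials and log odds $\beta_i$, or Poisson with means $r_ie^{\beta_i}$ for integers $r_i\ge1$. Assume that the true values satisfy $|\beta_i|\le B$. Under the prior, let the $\beta_i$ be independent $N(0,\theta)$ given $\theta$, where $\theta$ has a density between $1/B$ and $B$ on a compact interval $\Theta\subset(0,\infty)$. Then (6) holds with $k=1$ on the event of Theorem 5.1, uniformly in $p$, the $r_i$ and the $\beta_i$.*

## 6 Discussion

For normal data with known variance, Theorem 3.1 answers BGM's question under the same restriction on $\hat\theta$ that GBIC needs. One formula covers fixed and growing dimension, and equal and unequal replication. Theorem 4.2 shows that no effective sample size computed from the design alone could replace $H$.

The proof rests on an exact differential equation for $\ell$, equation (8) below. The term in it that can create a degenerate peak has the same size as the variance of the score. Where that term is small, the equation forces a regular peak. Where it is large, the noise makes ties and degeneracies unlikely. The second mechanism resembles the rounding of phase transitions by disorder (Aizenman and Wehr, 1990). The small changes of measure used to exploit it are in the spirit of Chatterjee (2019).

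We have not treated an unknown error variance or several scale parameters for arbitrary designs. Theorem 5.1 allows several hyperparameters, but only for independent groups satisfying (5). The exponents in the proofs have not been optimized and say little about accuracy at moderate $p$.

## 7 Proofs

In Sections 7.1 to 7.3, $c$ and $C$ are positive absolute constants that may change from line to line. We fix $\gamma=1/120$ and $\varepsilon=10^{-8}$.

### 7.1 A Differential Equation

To treat both theorems of Section 3 together, fix $b\ge0$ and put
$$F(s)=\ell(s)-be^{-s},\qquad \phi=F'=\tfrac12\sum(z_j^2v_j-w_j)+be^{-s}.$$
Define
$$d(s)=\tfrac12\sum w_j^2(3-2w_j),\qquad Z(s)=\sum(1+z_j^2)v_j^2,\qquad A(s)^2=EZ(s)=\sum(2+m_j^2)v_j^2 .$$
From $v_j'=v_j(1-2w_j)$ and $v_j''=v_j-6v_j^2$ we obtain
$$\phi'-\phi=\tfrac12\sum w_j^2-\sum z_j^2w_jv_j-2be^{-s}, \tag{7}$$
$$\phi''-\phi=q,\qquad q=d-3\sum z_j^2v_j^2 . \tag{8}$$
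Also $d\ge\frac12\sum w_j^2$ and $0\le d'=3\sum v_j^2\le6d$, while
$$d-3Z\le q\le d,\qquad |q'|+|q''|\le CZ .$$
Since $|v_j'|\le v_j$, each of $Z$, $A^2$ and $d'$ changes by a factor of at most $e^{2|u|}$ when $s$ changes by $u$.

Let $\hat s$ now be a global maximizer of $F$, and put
$$H=-F''(\hat s),\qquad S=H+d(\hat s)+Z(\hat s),\qquad G(u)=F(\hat s)-F(\hat s+u)\ge0 .$$
At any zero $s_0$ of $\phi$, (8) gives
$$\phi(s_0+u)=\phi'(s_0)\sinh u+\int_0^u\sinh(u-t)\,q(s_0+t)\,dt. \tag{9}$$
Taking $s_0=\hat s$, and differentiating (8), we find an absolute constant $C_0$ with
$$|F^{(i)}(\hat s+u)|\le C_0S\qquad(|u|\le2,\ 1\le i\le5). \tag{10}$$

**Lemma 7.1** *For $x\ge1$, with probability at least $1-C/x$,*
$$Z(s)\le110A(s)^2+\varepsilon\{d(s)+x\}\quad\text{for all } s .$$

**Proof.** Put $e_j=z_j-m_j$ and, for integer $k$, $R_k=\sum v_j(k)^2(e_j^2-1)$. Then $Z(k)\le2A(k)^2+2R_k$ and $\operatorname{Var}R_k\le d'(k)$. On $[k,k+1]$ it follows that $Z(s)\le2e^4A(s)^2+2e^2R_k$, and $2e^4<110$. By Chebyshev's inequality,
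$$\sum_kP\big(2e^2R_k>\varepsilon\{d(k)+x\}\big)\le C\sum_k\frac{d'(k)}{\{d(k)+x\}^2}\le C\int\frac{d'}{(d+x)^2}\,ds\le\frac Cx .$$
Since $d$ is increasing, the lemma follows. □

### 7.2 Ties and Degeneracies Are Unlikely

Fix an integer $k$ with $A=A(k)\ge1$, and put $\rho_k=A^{-1/2+\gamma}$ and $J_k=[k-1,k+2]$. Let $\mathcal E_k$ be the union of the following three events.

(i) There are $s_1<s_2$, with $F(s_1)$ and $F(s_2)$ both at least $\sup F-A^\gamma$, such that $[s_1,s_2]\cap J_k$ has length at least $\rho_k$.

(ii) $F$ has a critical point in $[k,k+1]$ at which $|F''|\le A^{1-\gamma}$.

(iii) $|F^{(5)}|\le(2C_0/\varepsilon)A^2$ on $[k,k+1]$, and $F$ has a critical point there at which $|F''|\le A^{1+4\gamma}$ and either $|F'''|\ge A^{3/2-4\gamma}$ or $|F^{(4)}|\ge A^{2-4\gamma}$.

**Lemma 7.2** *$P(\mathcal E_k)\le CA^{-\gamma/2}$. Moreover, for $\delta>0$, the probability that $F$ has a critical point in $[k,k+1]$ with $|F''|\le\delta A$ is at most $C(\delta+A^{-2})^{1/2}$.*

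**Proof.** We may assume that $A$ is large.

*Part I: a perturbation of the data.* Put $a_j=v_j(k)/A$ and $z_j(t)=z_j\sqrt{1+ta_j}$ for $0\le t\le1$. Let $P_t$ be the law of $z(t)$. With $\alpha_j=ta_j$, a normal integral gives
$$\int\frac{dP}{dP_t}\,dP=\prod_j\frac{1+\alpha_j}{\sqrt{1+2\alpha_j}}\exp\Big\{\frac{m_j^2(\sqrt{1+\alpha_j}-1)^2}{1+2\alpha_j}\Big\}\le\exp\Big\{\frac14\sum a_j^2(2+m_j^2)\Big\}=e^{1/4}.$$
Apply the Cauchy–Schwarz inequality and integrate over $t$. For any event $\mathcal E$ this yields
$$P(\mathcal E)^2\le e^{1/4}\,E\operatorname{Leb}\{t\in[0,1]:z(t)\in\mathcal E\}. \tag{11}$$

Replacing $z$ by $z(t)$ replaces $F$ by
$$F_t=F+tU,\qquad U(s)=\tfrac12\sum a_jz_j^2w_j(s),$$
and $U$ is increasing on the whole line. The variable $\sum v_j(k)^2z_j^2$ has mean in $[A^2/2,A^2]$ and variance at most $A^2/4$. It therefore lies in $[A^2/4,2A^2]$ except with probability $C/A^2$. When it does,
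$$U'\ge cA,\qquad |U^{(i)}|\le CA\quad(1\le i\le5)\qquad\text{on } J_k .$$
Fix such a $z$. We bound the measure of the set of $t$ for which $F_t$ satisfies each of (i), (ii) and (iii).

*Part II: event (i).* Divide $J_k$ into equal cells of length between $\rho_k/4$ and $\rho_k/2$. For a cell $[s_-,s_+]$ put
$$\Delta(t)=\sup_{s\ge s_+}F_t(s)-\sup_{s\le s_-}F_t(s).$$
Because $U$ is increasing, $\Delta$ increases at rate at least $U(s_+)-U(s_-)\ge cA\rho_k$. If (i) holds for $F_t$, then $[s_1,s_2]$ contains a cell, and for that cell $|\Delta(t)|\le A^\gamma$. There are at most $C/\rho_k$ cells. The measure of such $t$ is thus at most $CA^\gamma/(A\rho_k^2)=CA^{-\gamma}$.

*Part III: event (ii).* A point $s\in[k,k+1]$ is critical for $F_t$ exactly when $t=\tau(s):=-F'(s)/U'(s)$. In that case $\tau'(s)=-F_t''(s)/U'(s)$. For Borel sets $E\subset[k,k+1]$,
$$\operatorname{Leb}\tau(E)\le\int_E|\tau'(s)|\,ds. \tag{12}$$
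So the $t$ for which some critical point has $|F_t''|\le\delta A$ form a set of measure at most $C\delta$. For (ii) take $\delta=A^{-\gamma}$.

*Part IV: event (iii).* Let $E$ be the set of $s\in[k,k+1]$ such that $\tau(s)\in[0,1]$ and (iii) holds for $F_{\tau(s)}$ with critical point $s$. If $E$ is nonempty, then $|F^{(5)}|\le CA^2$ on $[k,k+1]$.

Divide $[k,k+1]$ into equal intervals of length comparable to $A^{-1/3}$. On each interval $I$ there is a quadratic polynomial $Q$ with
$$|F''-Q|\le CA,\qquad |F'''-Q'|\le CA^{4/3},\qquad |F^{(4)}-Q''|\le CA^{5/3}.$$
At a point of $E\cap I$ we have $|Q|\le CA^{1+4\gamma}$, and either $|Q'|\ge cA^{3/2-4\gamma}$ or $|Q''|\ge cA^{2-4\gamma}$. Either alternative gives $\sup_I|Q|\ge cA^{7/6-4\gamma}$.

For any quadratic, the set where $|Q|\le\eta\sup_I|Q|$ occupies a fraction at most $C\sqrt\eta$ of $I$. Hence $\operatorname{Leb}E\le CA^{4\gamma-1/12}$. Since $|\tau'|\le CA^{4\gamma}$ on $E$, (12) bounds the measure of the corresponding $t$ by $CA^{8\gamma-1/12}=CA^{-2\gamma}$.

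Both assertions now follow from (11). □

### 7.3 The Shape of the Peak

**Proposition 7.3** *Fix $X$, $\mu$, $b\ge0$, an integer $k$ and $x\ge1$. Outside an event of probability at most $Cx^{-\gamma/4}$, the following holds. If $\hat s\in[k,k+1]$ and $S\ge x$, then there is a $\rho\le CS^{-1/5}$ such that $H\rho^2\ge cS^{\gamma/2}$ and*
$$|G(u)-\tfrac12Hu^2|\le CS^{-\gamma/2}Hu^2\quad(|u|\le\rho),\qquad G(u)\ge cS^{\gamma/2}\quad(|u|\ge\rho). \tag{13}$$

**Proof.** We may assume that $x$ is large. For each integer $l$ with $2^l\ge\varepsilon x/2$, let $k_+(l)$ be the first integer to the right of $k$ at which $A^2\ge2^l$. Define $k_-(l)$ similarly on the left, and use $\pm\infty$ when there is no such integer. These integers are not random.

Discard the exceptional event of Lemma 7.1 and the events $\mathcal E_{k_\pm(l)}$ for all finite $k_\pm(l)$. Discard also $\mathcal E_k$ if $A(k)^2\ge\varepsilon x/2$. By Lemmas 7.1 and 7.2, the total probability discarded is at most
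$$C/x+Cx^{-\gamma/4}+C\sum_l2^{-l\gamma/4}\le Cx^{-\gamma/4}.$$
Now suppose that $\hat s\in[k,k+1]$ and $S\ge x$, and choose $l$ with $\varepsilon S/2<2^l\le\varepsilon S$.

*Case I: $A(k)^2\ge2^l$.* Write $A=A(k)$, so that $S\le2A^2/\varepsilon$, and take $\rho=\rho_k$. Since (i) and (ii) fail, $G(u)>A^\gamma$ for $|u|\ge\rho$, and $H>A^{1-\gamma}$. In particular $H\rho^2\ge A^\gamma$.

Put $M_3=|F'''(\hat s)|$ and $M_4=\sup_{|u|\le\rho}|F^{(4)}(\hat s+u)|$. By Taylor's theorem it remains to prove that
$$M_3\rho+M_4\rho^2\le CA^{-\gamma}H. \tag{14}$$

If $H\le A^{1+4\gamma}$, then (10) and the failure of (iii) give
$$M_3\le A^{3/2-4\gamma},\qquad M_4\le A^{2-4\gamma}+CA^2\rho\le CA^{2-4\gamma}.$$
Together with $H>A^{1-\gamma}$, these imply (14).

If $H>A^{1+4\gamma}$, use $G(\pm u)\ge0$ and (10) to get
$$M_3u^3/6\le Hu^2/2+CA^2u^4\qquad(0<u\le1).$$
Since $H\le CA^2$, we may take $u=c\sqrt H/A$, which gives $M_3\le CA\sqrt H$. Also $M_4\le CA^2$. Again (14) follows.

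*Case II: $A(k)^2<2^l$.* Write $k_\pm=k_\pm(l)$, $J=[k_--2,k_++2]$ and $d_0=d(\hat s)$. Every point of $J$ is within distance 3 of an integer at which $A^2<\varepsilon S$. So $A(s)^2\le e^6\varepsilon S$ on $J$. By Lemma 7.1 and the inequality $d'\le\frac32A^2$, we have on $J$
$$Z\le10^{-3}(S+d),\qquad d'\le10^{-3}S,\qquad q\ge0.997d-0.003S. \tag{15}$$
In particular $H+d_0\ge0.998S$, and $q\ge d_0-0.006S$ on the part of $J$ to the right of $\hat s$. Integrating (9) gives
$$0\le G(1)\le H(\cosh1-1)-(d_0-0.006S)(\sinh1-1).$$
Thus $d_0\le3.2H+0.006S$, and so
$$H\ge S/5. \tag{16}$$

Take $\rho=S^{-1/4}$. By (10) and (16), the first bound in (13) holds, $H\rho^2\ge\sqrt S/5$, and $G(\pm\rho)\ge c\sqrt S$. We check the second bound at $s=\hat s+u$ in three regions.

First let $s\ge k_++1$ or $s\le k_--1$. The interval between $\hat s$ and $s$ contains a unit subinterval of $J_{k_+}$ or $J_{k_-}$. Since (i) fails there, $G(u)>A(k_\pm)^\gamma\ge cS^{\gamma/2}$.

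Next, to the left of $\hat s$ within $J$, (9) and (15) give
$$\phi(\hat s-t)\ge H\sinh t-0.003S(\cosh t-1)>0\qquad(t>0).$$
Hence $G(u)\ge G(-\rho)$ when $k_--1\le s\le\hat s-\rho$.

Finally let $\hat s+\rho\le s\le k_++1$. If $d_0\le S/10$, then $q(\hat s+t)\le S/10+10^{-3}St$ within $J$. So (9) gives
$$\phi(\hat s+t)\le-H\sinh t+\tfrac1{10}S(\cosh t-1)+10^{-3}S(\sinh t-t)<0,$$
and $G(u)\ge G(\rho)$.

If instead $d_0>S/10$, then $q\ge S/20$ on $[\hat s,s+1]$. If $\phi<0$ on $(\hat s,s]$, again $G(u)\ge G(\rho)$. Otherwise let $s_0$ be the first zero of $\phi$ in $(\hat s,s]$. Then $\phi'(s_0)\ge0$, and (9) gives $\phi(s_0+t)\ge St^2/40$ for $0\le t\le s+1-s_0$. Since $\hat s$ is a global maximizer,
$$G(u)\ge F(s+1)-F(s)\ge S/120 .$$
This completes the proof. □

### 7.4 Error Bounds

**Proof of Theorem 3.1.** Take $b=0$, and apply Proposition 7.3 to the finitely many intervals $[k,k+1]$ that meet $[-\log B,\log B]$. The probability discarded tends to zero as $x\to\infty$.

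If $S\ge x$, then (13) and the continuity of $h$ give
$$\int_{|u|\le\rho}\big|e^{-G(u)}h(\hat s+u)-e^{-Hu^2/2}h(\hat s)\big|\,du\le\eta(x)H^{-1/2},$$
where $\eta(x)\to0$ and $\eta$ depends only on $B$ and $h$. On $|u|>\rho$, the integral of $e^{-G(u)}h(\hat s+u)$ is at most $\exp(-cS^{\gamma/2})$. This is negligible relative to $H^{-1/2}\ge S^{-1/2}$. The normal tail is negligible too, because $H\rho^2\ge cS^{\gamma/2}$. Moreover $H\ge cS^{2/5}$, so $\log(1+H)-\log H$ is small.

On the event of the theorem, $S\ge d(\hat s)\ge D/(2B^2)$. Taking $x=D/(2B^2)$ proves (4) and the assertion about the posterior.

For (3), fix a large $x$. It remains to consider $S<x$. Then $H\le x$ and $BF_{21}\le e^{\ell(\hat s)}$, while (10) gives $BF_{21}\ge c(x,B,h)e^{\ell(\hat s)}$. □

**Proof of Theorem 3.2.** Take $b=1/2$, and assume as we may that $D$ is large. By (7), $S\ge H+d(\hat s)\ge e^{-\hat s}$. Also $S\ge\frac12\min(1,e^{2\hat s})D$. Hence $S\ge D^{1/3}/2$.

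Apply Proposition 7.3 for every integer $k\le D^{\gamma/24}$, with $x=\max(D^{1/3}/2,e^{-k-1})$. The probabilities discarded sum to at most $CD^{-\gamma/24}$. On the remaining event, (13) holds whenever $\hat s\le D^{\gamma/24}$. The region $|s-\hat s|\le\rho$ then contributes
$$e^{F(\hat s)-\hat s/2}H^{-1/2}\{1+O(S^{-\gamma/2})\} \tag{17}$$
to $BF^c_{21}=(2\pi)^{-1/2}\int e^{F(s)-s/2}ds$.

For $s<\hat s$, (7) gives $(e^{-s}\phi)'\le e^{-s}(S-e^{-s})$. Integrating up to $\hat s$ and using $e^{-\hat s}\le S$, we get
$$\phi(s)\ge e^{-s}/2-3S/2 .$$
So $\phi\ge1$ to the left of $s_*=-\log(3S+2)$, and $s_*\le\hat s-1$. With (13), the region $|s-\hat s|>\rho$ contributes at most
$$Ce^{-s_*/2}\exp\{F(\hat s)-cS^{\gamma/2}\}.$$
Its ratio to (17) is at most $CS\exp(\hat s/2-cS^{\gamma/2})$. This is $O(S^{-\gamma/2})$, since $\hat s\le CS^{\gamma/8}$. The theorem follows with exponent $\gamma/24$. □

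### 7.5 The Size of the Penalty

**Proof of Theorem 4.1(a).** The lower bound is trivial for bounded $D$. For large $D$, use the proof of Proposition 7.3 with $x=D/(2B^2)$. In Case II, $H\ge S/5$. In Case I, $A(k)\ge c\sqrt S$, and Lemma 7.2 gives $H\ge\delta A(k)$ outside an event of probability $C(\delta+1/x)^{1/2}$. Since $S\ge x$, the lower bound follows.

For the upper bound, (7) and the score equation $\sum z_j^2v_j=\sum w_j$ give, at $\hat s$,
$$H\le\sum w_j-\sum z_j^2v_j(1-w_j)\le2\sum w_j^2+\sum(1-z_j^2)v_j(1-w_j).$$
A noncentral chi-squared variable is stochastically larger than a central one. We may therefore suppose that $z_j^2\ge\xi_j^2$ for independent standard normal $\xi_j$. On $|s|\le\log B$, the centered process $\sum(1-\xi_j^2)v_j(1-w_j)$ and its derivative have variance at most a constant times $D$. Its supremum there is thus $O_P(\sqrt D)$, and $H\le2B^2D+O_P(\sqrt D)$. □

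**Proof of Theorem 4.1(b).** Let $p=N^2$ and $\delta=N^{2\kappa-1}$. Take a diagonal design with $\lambda_j=(N/j)^2$ for $1\le j\le p$, so that $D$ is of exact order $N$. Let $m_j^2=1+\delta$ for $j\le N$ and $m_j^2=1-\delta$ for $j>N$.

Put $T=Ne^{s/2}$ and $V(a)=\int_0^a x^2(1+x^2)^{-2}dx$, so that $V(\infty)=\pi/4$. At $x=j/T$ we have $w_j=(1+x^2)^{-1}$, and $2v_j-w_j$ is the derivative of $-x/(1+x^2)$. Comparing sums with integrals of functions of bounded variation gives
$$2E\ell'(s)=-\frac{pT^2}{p^2+T^2}+\delta T\{2V(N/T)-V(p/T)\}+O(\min(1,T)). \tag{18}$$
For $T\le1$ the error bound follows directly from $\sum w_j\le CT^2$.

Hence $E\ell/(\delta N)$ converges, uniformly on each half-line $(-\infty,s_1]$, to a function $f$ with
$$2f'(s)=e^{s/2}\{2V(e^{-s/2})-\pi/4\}.$$
This $f$ has a unique maximizer $s_0$, and $f''(s_0)<0$. Choose $s_1>s_0$ with $2V(e^{-s_1/2})\le V(1)/2$. For large $N$, (18) gives $E\ell'\le-c\delta\min(T,p)$ on $s\ge s_1$. Therefore
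$$E\ell(s)\le E\ell(s_1)-c\delta\min(T,p)\qquad(s\ge s_1+1).$$

Fix $\alpha\in(1/2,2\kappa)$. By Kolmogorov's maximal inequality on dyadic blocks,
$$\max_j\,j^{-\alpha}\Big|\sum_{i\le j}(z_i^2-Ez_i^2)\Big|=O_P(1).$$
Since $w_j$ decreases in $j$, summation by parts gives $|\ell-E\ell|\le O_P(1)\min(T,p)^\alpha$ uniformly in $s$. As $N^\alpha=o(\delta N)$, we conclude that $\hat s\to s_0$ in probability.

Near $s_0$, the same comparison with integrals shows that $E\ell''/(\delta N)\to f''$ uniformly. There $\ell''$ and $\ell'''$ have variance $O(N)$, so $\sup|\ell''-E\ell''|=O_P(\sqrt N)$. Thus $H/N^{2\kappa}\to-f''(s_0)>0$ in probability, and (3) completes the proof. □

### 7.6 Consistency

**Proof of Theorem 4.3.** Put $\psi(x)=\log(1+x)-x/(1+x)$. Then $\frac12\{x/(1+x)\}^2\le\psi(x)\le\frac12x^2$, and
$$2\ell=\sum(z_i^2-1)w_i-\sum\psi(r_i\theta).$$

(a) The part of $BF^c_{21}$ from $\theta<\eta$ has expectation equal to the prior probability of that set, which is small for small $\eta$. On $\theta\ge\eta$, the derivative in $s$ of $\sum(z_i^2-1)w_i$ has standard deviation at most $\sqrt{2p}\,e^{-s}$. The sum is therefore uniformly $O_P(\sqrt p)$ there, while $\sum\psi(r_i\theta)\ge p\psi(\eta)$.

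(b) Let $\sum\beta_i^2\ge\tau^2p$ with $0<\tau\le1$, and let $I=[\tau^2/(4R^2),\tau^2/(2R^2)]$. For $\theta\in I$,
$$M(\theta):=\sum r_i\beta_i^2w_i\ge\tfrac23p\tau^2\theta,\qquad \sum\psi(r_i\theta)\le\tfrac14p\tau^2\theta .$$
It follows that $E\ell\ge M/4$ and $\operatorname{Var}\ell\le2M$. Also $M\ge cp/R^2$, and $M$ varies by a factor of at most 2 on $I$. The prior probability of $I$ is at least $e^{-CR^2}$. By the Jensen and Chebyshev inequalities, $\log BF^c_{21}\ge cp/R^2-CR^2$ with probability tending to one. Here the constants depend on $\tau$, and the bound tends to infinity.

(c) The average of $z_i^2-1$ over the large groups is some $\xi=O_P(p^{-1/2})$, and $\xi w_i-\psi(R\theta)/2\le\xi^2$ for those groups. The average of $z_i^2$ over the small groups tends to 2. So, with probability tending to one and uniformly in $\theta$,
$$\ell\le O_P(1)+\tfrac p4\{3\min(\theta,1)-\tfrac12\psi(R\theta)\}.$$
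For $\theta\le64/R^2$ this gives
$$\ell-1/(4\theta)\le O_P(1)+48p/R^2-R^2/256 .$$
For $\theta\ge64/R^2$ and large $R$, we have $\psi(R\theta)\ge8\min(\theta,1)$. To see this, use $\psi(x)\ge x^2/8$ for $x\le1$ and $\psi(x)\ge c\log(1+x)$ for $x\ge1$. In this range, therefore,
$$\ell-1/(4\theta)\le O_P(1)-c\sqrt p .$$
Thus $\sup_\theta\{\ell-1/(4\theta)\}\to-\infty$ in probability. Since $e^{1/(4\theta)}$ has finite prior mean, $BF^c_{21}\to0$. □

### 7.7 Independent Groups

**Proof of Theorem 5.1.** Constants may now depend on $\Theta$ and $B$. The result is immediate for bounded $p$, so let $p$ be large. Subtracting terms free of $\theta$, assume that every $L_i$ vanishes at a fixed point of $\Theta$.

*Part I: directions of perturbation.* For $\theta\ne\theta'$ put $\Delta_i=\{L_i(\theta)-L_i(\theta')\}/|\theta-\theta'|$. Set $\Delta_i-E\Delta_i$ to zero where its absolute value exceeds a large constant, and center again. By (5), the resulting bounded variables $g_i$ satisfy $\sum\operatorname{Cov}(g_i,\Delta_i)\ge p/(2B)$.

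With $e=(\theta-\theta')/|\theta-\theta'|$ we have $\Delta_i=\int_0^1e\cdot\nabla L_i(\theta'+a(\theta-\theta'))\,da$. This is Lipschitz in $(\theta,\theta',e)$ with constant $C\|L_i\|$. A fixed finite net of such triples therefore gives bounded centered vectors $g_i(y_i)\in\mathbb R^N$, with $N\le C$, for which
$$U(\theta)=p^{-1}\sum_iE\{g_iL_i(\theta)\}$$
is bounded and satisfies $|U(\theta)-U(\theta')|\ge c|\theta-\theta'|$.

For $t\in[-1,1]^N$, let $P_t$ have density $\prod(1+t\cdot g_i/\sqrt p)$ with respect to $P$. Then $\int(dP/dP_t)\,dP\le(1+C/p)^p\le C$, so
$$P(\mathcal E)^2\le CP_t(\mathcal E)\quad\text{for every event }\mathcal E. \tag{19}$$
Couple $y\sim P$ with $y(t)\sim P_t$ maximally in each coordinate, independently over $i$. Restricted to $\{y_i\ne y_i(t)\}$, the law of either variable is at most $Cp^{-1/2}$ times the law of $y_i$. Write
$$L(\cdot\,;y(t))=\tilde L_t+R_t,\qquad \tilde L_t=L(\cdot\,;y)+\sqrt p\;t\cdot U .$$
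Then $R_t$ is a sum of independent centered elements of the Hilbert space $W^{k+4,2}(\Theta)$, each with mean squared norm at most $Cp^{-1/2}$. By the Sobolev inequality, its Lipschitz constant satisfies
$$E\operatorname{Lip}(R_t)^2\le C\sqrt p. \tag{20}$$

*Part II: localization.* Fix $y$. The function $M(t)=\max_\Theta\tilde L_t$ is convex on $\mathbb R^N$ and has Lipschitz constant at most $C\sqrt p$. Suppose that $\theta$ and $\theta'$ lie in $\Lambda_t(x)=\{\tilde L_t\ge M(t)-x\}$. For each coordinate vector $e_l$ and each $a>0$,
$$a\sqrt p\,|U_l(\theta)-U_l(\theta')|\le M(t+ae_l)+M(t-ae_l)-2M(t)+2x .$$
By convexity, the integral of this second difference over $t_l$ is at most $C\sqrt p\,a^2$. Taking $a=\sqrt x\,p^{-1/4}$ shows that the average of $\operatorname{diam}\Lambda_t(x)$ over the cube is at most $C\sqrt x\,p^{-1/4}$.

By Markov's inequality, outside a set of $t$ of measure $C/K$,
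$$\operatorname{diam}\Lambda_t(8^j)\le K4^jp^{-1/4}\quad\text{for all } j\ge0 .$$
For such $t$, and a maximizer $\tilde\theta$ of $\tilde L_t$,
$$\tilde L_t(\theta)\le\tilde L_t(\tilde\theta)+1-\{p^{1/4}|\theta-\tilde\theta|/(4K)\}^{3/2}.$$
By (20), $\operatorname{Lip}(R_t)\le Kp^{1/4}$ except with probability $C/K^2$. The power $3/2$ absorbs this linear error. It follows, for a constant $K'$ depending on $K$, that the data $y(t)$ satisfy
$$L(\theta)\le L(\hat\theta)+K'-p^{1/4}|\theta-\hat\theta|\quad\text{for all }\theta\in\Theta. \tag{21}$$
The $P_t$-probability that (21) fails, averaged over $t$, is thus at most $C/K$. By (19), its $P$-probability is at most $C/\sqrt K$.

*Part III: the integral.* Work on the event where (21) holds and $\sum\|L_i\|\le Kp$, and let constants depend on $K$. For a cubic form $T$,
$$G(u):=L(\hat\theta)-L(\hat\theta+u)=\tfrac12u'Hu+T(u)+O(p|u|^4).$$
For a unit vector $e$, use $G(\pm\rho e)\ge0$ with $\rho=c(e'He/p)^{1/2}\le1/B$, or let $\rho\to0$ if $e'He=0$. This gives $|T(e)|\le C(p\,e'He)^{1/2}$. Hence
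$$\tfrac14u'Hu-Cp|u|^4\le G(u)\le u'Hu+Cp|u|^4. \tag{22}$$

Put $\Gamma=H+\sqrt p\,I$. The ellipsoid $u'\Gamma u\le B^{-2}$ lies in $\Theta-\hat\theta$, and $G\le C$ on it. So $\int e^{-G}\ge c(\det\Gamma)^{-1/2}$.

Conversely, if $G(u)\le x$, then (21) and (22) give $u'\Gamma u\le C(1+x)^4$. Therefore
$$\int e^{-G}=\int_0^\infty e^{-x}\operatorname{Vol}\{G\le x\}\,dx\le C(\det\Gamma)^{-1/2}.$$
Since $1/B\le\pi\le B$, (6) follows. □

**Proof of Corollary 5.2.** The derivatives of $L_i$ are polynomials in $1/\theta$ and the posterior moments of the group parameter given $\theta$. This posterior is a normal density times a log-concave function, so its moments about its mode are uniformly bounded.

The mode lies between 0 and the maximum likelihood estimate. It is therefore bounded outside an event of probability $Ce^{-cr_i}$. By its defining equation, it is always at most $C(r_i+y_i)$ in absolute value. Hence all moments of $\|L_i\|$ are bounded, uniformly in $r_i$ and $|\beta_i|\le B$.

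As $r_i\to\infty$, the posterior concentrates at $\beta_i$, uniformly over $\theta\in\Theta$ and $|\beta_i|\le B$. With the moment bounds, this gives
$$E\|L_i-L_i^\infty\|\to0\ \text{ uniformly},\qquad L_i^\infty(\theta)=-\tfrac12\log\theta-\beta_i^2/(2\theta).$$
Fix a small $\delta>0$, and choose $R$ so that this expectation is at most $\delta$ when $r_i>R$.

*Case I: at least $\delta p$ groups have $r_i\le R$.* If $\{L_i(\theta)-L_i(\theta')\}/(\theta-\theta')$ had variance zero, the marginal laws of $y_i$ under $\theta$ and $\theta'$ would be proportional, and hence equal. Similarly, if $L_i'(\theta)$ had variance zero, the derivative of the marginal law would vanish.

Both are impossible. The marginal mean of $y_i(r_i-y_i)$ has a strictly negative derivative in the binomial case. The marginal mean of $y_i$ has a strictly positive derivative in the Poisson case. By compactness, these variances are bounded below for $r_i\le R$ and $|\beta_i|\le B$. So (5) holds with a larger constant depending on $\delta$, and Theorem 5.1 applies.

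*Case II: fewer than $\delta p$ groups have $r_i\le R$.* With probability at least $1-C\sqrt\delta$, we have $\|L-\sum L_i^\infty\|\le\sqrt\delta\,p$. The function $\theta^2\sum(L_i^\infty)'(\theta)$ has derivative $-p/2$. For small $\delta$, the derivative of $\theta^2L'(\theta)$ therefore lies between $-p$ and $-p/4$ on $\Theta$.

Since $L'(\hat\theta)=0$, it follows that $H$ is of exact order $p$ and $L(\hat\theta)-L(\theta)$ is of exact order $p(\theta-\hat\theta)^2$. This gives (6). As $\delta$ is arbitrary, the corollary follows. □
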